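\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newenvironment{claimproof}{\par\noindent\emph{Proof.}\ }{\hfill$\blacktriangleleft$\medskip}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof That Fair Delivery Is Tractable on Trees\\ with Few Junctions and Few Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fair delivery problem, orders located on an edge-weighted tree must be divided among agents who start from a common hub. A theorem of Hosseini and Schierreich states that finding a minimax share (MMS) and non-wasteful allocation is fixed-parameter tractable in the number of internal vertices and the number of distinct edge weights, combined. On stars this is already makespan scheduling with few job sizes, where the known proofs rest on the geometry of integer hulls. We give a short proof for all trees, with weights encoded in binary, whose only black box is integer programming with few variables. The idea is to round a bundle to the most expensive affordable bundle of roughly the same composition and to pass the rounding error to the next agent. The proof also covers parameterization by the $3$-path vertex cover number together with the number of weights.
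\end{abstract}

\section{Introduction}

Couriers who volunteer or work for a fixed wage are not compensated for a longer route, so the routes themselves should be shared fairly. Hosseini, Narang, and W\k{a}s~\cite{HNW} modeled this task by placing the orders on a tree and charging each agent for the part of the tree they travel. In this model, the \emph{minimax share} (MMS) guarantee asks that the largest charge be as small as possible.

Hosseini and Schierreich~\cite{HS} added edge weights and an efficiency requirement, \emph{non-wastefulness}, and mapped the complexity of the resulting problem. Their central algorithmic result~\cite[Theorem~5]{HS} is that an MMS and non-wasteful allocation can be found in FPT time when the parameters are the number~$k$ of internal vertices and the number~$\psi$ of distinct edge weights. It also supplies the tractable side of their dichotomy for path vertex covers. This is the theorem we reprove.

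\subsection{Our Contribution}

We sort the leaves into $d$ types of interchangeable leaves and solve an instance~$\I$ in time $2^{2^{O(d)}}\cdot|\I|^{O(1)}$ (Theorem~\ref{thm:types}). As in~\cite{HS}, the tree and the agents are listed explicitly, and the weights may be given in binary.

\paragraph{Rounding with a Carry.}
A bundle is described by a vector that counts its leaves of each type. We cut the space of these vectors into geometrically growing boxes and, in each box, mark a most expensive vector within the budget. Suppose that many agents hold the same vector. One after another, they move to the marked vector of their box and hand the difference to the next agent. The difference stays small because the boxes are narrow. It never breaks the next agent's budget because the marked vector is the most expensive one. This observation (Lemma~\ref{lem:carry}) replaces the polyhedral machinery of the earlier approaches.

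\paragraph{Junctions and Path Vertex Covers.}
Since $d\le k\psi$, the theorem of Hosseini and Schierreich follows at once (Theorem~\ref{thm:main}). A similar count handles the $3$-path vertex cover number combined with~$\psi$ (Theorem~\ref{thm:pvc}). For completeness, we also recall their reduction for the hard side of the dichotomy.

\subsection{Related Work}

The proof in~\cite{HS} swaps leaves of equal weight between agents and then solves an integer linear program (ILP). Its extension to several weights is sketched and, as printed, incomplete. On a star the swaps change nothing, and the program does not make leaves of different weights share one agent's budget. For instance, with weights $2,2,3,3$ and two agents, it cannot express the optimum, in which both agents take $2+3$. We use no lemma from~\cite{HS}.

The real benchmark for a proof therefore comes from scheduling, since a star is an instance of makespan minimization with $\psi$ job sizes. Kouteck\'y and Zink~\cite{KZ} obtain an FPT algorithm for explicitly listed jobs by combining the coefficient reduction of Frank and Tardos~\cite{FT} with the algorithm of Goemans and Rothvoss~\cite{GR}. The latter cuts a polytope into cells, lists the vertices of their integer hulls, covers these hulls with integral parallelepipeds, and moves almost all bundles to the corners. Jansen and Klein~\cite{JK} give a variant based on the vertices of a single integer hull.

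More recently, Koana and Kumabe~\cite{KK} proved that bin packing is FPT in the number of item sizes even when multiplicities are given in binary. They use the integer decomposition property of the convex hulls of residue classes. Jansen, Ohnesorge, and Schumacher~\cite{JOS} give a constructive version for several polytopes, in which the implicitly given hulls are handled through the equivalence of optimization and separation. These results are more general than ours: we do not obtain FPT time for binary multiplicities, which the delivery problem does not have. In return, our proof needs no convex hulls, no oracles, and no coefficient reduction.

Our argument is closest to~\cite{GR}, from which we take the use of geometric cells and the layout of the final ILP. Lemma~\ref{lem:parity} is the midpoint argument of Eisenbrand and Shmonin~\cite{ES}. Carrying a rounding error forward is an old device, and the induction in Lemma~\ref{lem:carry} resembles the covering arguments used for approximate groups~\cite{TV}. To our knowledge, the new step is to combine it with the most expensive vector of each cell.

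\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\supp x=\{t\mid x_t\neq0\}$. Inequalities between vectors are meant coordinatewise.

\paragraph{Distribution of Delivery Orders.}
An instance~$\I$ consists of agents $1,\dots,n$ and a tree $G=(V,E,\omega)$ rooted at a \emph{hub}~$h$. The edge weights are non-negative integers; rational weights can be scaled. The $m\ge1$ vertices other than $h$ are \emph{orders}. A \emph{leaf} is an order without children, and all other vertices are \emph{internal}. Thus the hub always counts as internal, which changes $k$ by at most one compared with~\cite{HS}. An \emph{allocation} $\pi$ partitions the orders into possibly empty bundles $\pi_1,\dots,\pi_n$. The \emph{cost} of a bundle is the total weight of the union of the paths from $h$ to its orders. This is half the length of a shortest round trip from $h$ that visits them.

\paragraph{Fairness and Efficiency.}
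The \emph{MMS-share} of $\I$ is $\min_\pi\max_i\cost(\pi_i)$, and an allocation attaining it is \emph{MMS}. An allocation is \emph{non-wasteful} if each order $v$ belongs to an agent who also holds a leaf of the subtree rooted at~$v$.

\paragraph{Integer Programming.}
Our algorithm relies on one external result.

\begin{proposition}[Lenstra~\cite{Len}, Kannan~\cite{Kan}]\label{prop:ilp}
Given a system of rational linear inequalities with $p$ variables and encoding length $s$, one can find an integer solution, or report that none exists, in time $p^{O(p)}\cdot s^{O(1)}$.
\end{proposition}

\section{MMS and Non-wasteful Allocations as Sums of Vectors}

We first remove the tree from the problem. Climb from a leaf until you reach the hub or a vertex with at least two children. We call this vertex the \emph{base} of the leaf, and the path traversed its \emph{leg}. Two leaves have the same \emph{type} if they have the same base and their legs have the same total weight. Number the types $1,\dots,d$. Let $b_t$ be the number of leaves of type~$t$, and let $w_t$ be the weight of each of their legs.

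An edge of a leg has exactly one leaf below it, whereas an edge between the hub and a base has at least two. Hence, a set of leaves with $x_t$ leaves of each type $t$ costs
\begin{equation}\label{eq:cost}
\cost(x)=c(\supp x)+w\cdot x,
\end{equation}
where $c(T)$ is the weight of the union of the paths from $h$ to the bases of the types in~$T$. We take~\eqref{eq:cost} as the definition of $\cost(x)$ for all $x\in\Z_{\ge0}^d$. Given an integer budget $q\ge0$, such a vector is \emph{feasible} if $\cost(x)\le q$. A \emph{solution} is a list of $n$ feasible vectors with sum~$b$.

\begin{lemma}\label{lem:vectors}
A solution exists if and only if the MMS-share is at most~$q$. Any solution can be converted in polynomial time into a non-wasteful allocation whose bundles have the same costs as its vectors.
\end{lemma}

\begin{proof}
Given an allocation with costs at most $q$, discard the internal orders and count each agent's leaves by type. No cost increases, so we get a solution. Conversely, hand out the leaves as a solution prescribes, and give each internal order to the owner of some leaf below it. That agent passes through the order anyway, so no cost changes, and the allocation is non-wasteful.
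\end{proof}

\section{Small Number of Leaf Types or Junctions}

From now on, all that matters is that the cost is an affine function on the vectors with a given support.

\begin{theorem}\label{thm:types}
For a weighted instance $\I$ with $d$ leaf types, an MMS and non-wasteful allocation can be computed in time $2^{2^{O(d)}}\cdot|\I|^{O(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:vectors} and binary search over $0\le q\le\sum_{e\in E}\omega(e)$, it suffices to find a solution for a fixed budget~$q$ whenever there is one. We first show that few distinct vectors are needed. We then replace almost all copies of these vectors with vectors that can be computed in advance. An ILP finds the rest.

\begin{lemma}[after~\cite{ES}]\label{lem:parity}
If there is a solution, then there is one with at most $3^d$ distinct vectors.
\end{lemma}

\begin{claimproof}
Label each coordinate of a vector as zero, odd, or positive and even. If two vectors $x\ne y$ of the solution have the same labels, replace one copy of each with $(x+y)/2$. This vector is integral and has the same support as $x$ and $y$, so it is feasible by~\eqref{eq:cost}. The sum of the squared Euclidean norms, a non-negative integer, drops by $\|x-y\|^2/2>0$. The process therefore stops, and then distinct vectors have distinct labels.
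\end{claimproof}

A \emph{cell} is the set of integer vectors in a product of $d$ intervals, each of which is either
\[
\{0\}\qquad\text{or}\qquad\bigl[(4/3)^j,(4/3)^{j+1}\bigr)\quad\text{for some integer }j\ge0.
\]
The cells are finite and partition $\Z_{\ge0}^d$. Any two vectors $x,a$ in the same cell have the same support and satisfy $|x_t-a_t|\le x_t/3$ for all~$t$. In each cell that contains a feasible vector, fix any feasible vector $a$ that maximizes $w\cdot a$, and call it the \emph{anchor} of the cell.

\begin{lemma}\label{lem:carry}
Let $u$ be feasible and let $r\ge1$ be an integer. Then $ru$ is the sum of one feasible vector and $r-1$ anchors, of which at most $5^d$ are distinct.
\end{lemma}

\begin{claimproof}
Consider the set
\[
B=\{x\in\Z^d\mid u/2\le x\le 3u/2\ \text{ and }\ w\cdot x\le w\cdot u\}.
\]
Its vectors have the same support as $u$, so they are feasible by~\eqref{eq:cost}. For $x\in B$, let $a$ be the anchor of the cell of $x$, and set $x'=u+x-a$. Then
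\[
|x'_t-u_t|=|x_t-a_t|\le x_t/3\le u_t/2\quad\text{for all }t,
\]
and $w\cdot x'\le w\cdot u$ because $w\cdot a\ge w\cdot x$. Hence,
\[
x+u=a+x'\qquad\text{with }x'\in B.
\]
Start from $x=u$ and apply this identity $r-1$ times. This writes $ru$ as a sum of $r-1$ anchors and one vector of~$B$. All these anchors come from cells that meet~$B$. Since $(4/3)^4>3$, the range $[u_t/2,3u_t/2]$ meets at most five of our intervals, so there are at most $5^d$ such cells.
\end{claimproof}

Suppose that a solution exists. Take the one from Lemma~\ref{lem:parity}, and apply Lemma~\ref{lem:carry} to each of its groups of equal vectors. We obtain a solution that consists of
\begin{equation}\label{eq:shape}
\text{copies of at most $15^d$ anchors, and at most $3^d$ further vectors.}
\end{equation}
Its vectors are non-negative and sum to $b$, so only the cells that meet $[0,m]^d$ are relevant. Their number is $M\le(2+\log_{4/3}m)^d$.

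The algorithm first computes the anchors of these cells. Since the support is constant on a cell~$C$, the feasible vectors of $C$ are the integer points described by bounds on the coordinates and one linear inequality. Thus Proposition~\ref{prop:ilp}, with binary search on $w\cdot x$, finds an anchor or shows that $C$ has none.

Next, the algorithm tries every set $A$ of at most $15^d$ of these anchors and every list $C_1,\dots,C_s$ of $s\le3^d$ relevant cells. For each choice, it solves the following ILP in the variables $\lambda_a\in\Z_{\ge0}$ for $a\in A$ and $y^1,\dots,y^s\in\Z^d$:
\begin{align*}
\sum_{a\in A}\lambda_a\,a+\sum_{j\in[s]}y^j&=b,\\
\sum_{a\in A}\lambda_a+s&=n,\\
y^j\in C_j\ \text{ and }\ \cost(y^j)&\le q\qquad\text{for all }j\in[s].
\end{align*}
As noted above, the constraints in the last line are linear. Any assignment that satisfies the ILP describes a solution. Conversely, if a solution exists, then by~\eqref{eq:shape} one of the ILPs is satisfiable.

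It remains to bound the running time. Let $K=d(15^d+3^d)$. Every ILP we solve has at most $K$ variables and encoding length $(K|\I|)^{O(1)}$. Using $z^K\le K!\,e^z$ for $z\ge0$, the number of choices is at most
\[
(M+1)^{15^d+3^d}\le\bigl(4\ln(3m)\bigr)^K\le 4^K\,K!\cdot 3m,
\]
and the same quantity bounds~$M$. By Proposition~\ref{prop:ilp}, the total time is $K^{O(K)}\cdot|\I|^{O(1)}$, and $K=2^{O(d)}$.
\end{proof}

The theorem of Hosseini and Schierreich is now a matter of counting types.

\begin{theorem}[{\cite[Theorem~5]{HS}}]\label{thm:main}
Computing an MMS and non-wasteful allocation is fixed-parameter tractable in $k+\psi$, where $k$ is the number of internal vertices and $\psi$ is the number of distinct edge weights.
\end{theorem}

\begin{proof}
If two distinct leaves have the same parent, then that parent is their base and their legs are single edges. So the leaves with a given parent have at most $\psi$ types. Hence $d\le k\psi$, and Theorem~\ref{thm:types} applies.
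\end{proof}

\begin{remark}
For unit weights, the proof in~\cite{HS} also reports the parameter dependence $2^{O(k^3\log k)}$. This is not part of the theorem, but their swapping idea does yield it, as follows. Classify the leaves by parent, so that~\eqref{eq:cost} holds with at most $k$ classes, all $w_t=1$, and $c$ monotone. Whenever two agents share two classes, let them trade leaves of one class for leaves of the other until one agent loses a class. No cost increases. In the end, each pair of classes lies in at most one agent's support, so there are $O(k^2)$ distinct supports~$T$, each with $c(T)\le q$. Guess them. Let $n_T$ count the agents assigned to $T$, and for $t\in T$ let $y_{T,t}$ count their leaves of class~$t$. Require $\sum_Tn_T=n$, $\sum_{T\ni t}y_{T,t}=b_t$, and $\sum_{t\in T}y_{T,t}\le n_T(q-c(T))$. These conditions suffice, since the leaves of a group can be dealt out evenly. This gives $2^{O(k^3)}$ programs with $O(k^3)$ variables each.
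\end{remark}

\section{Restricted Topologies}

A \emph{$j$-path vertex cover} is a set of vertices that meets every path on $j$ vertices. The smallest size of such a set is the \emph{$j$-path vertex cover number}. The dichotomy of~\cite{HS} separates $j=3$ from $j=4$. Its tractable side follows from another count of types.

\begin{theorem}[{cf.~\cite[Theorem~11]{HS}}]\label{thm:pvc}
Computing an MMS and non-wasteful allocation is fixed-parameter tractable in $\vartheta+\psi$, where $\vartheta$ is the $3$-path vertex cover number and $\psi$ is the number of distinct edge weights.
\end{theorem}

\begin{proof}
Let $X$ be a $3$-path vertex cover of size~$\vartheta$. Let $D$ consist of the hub, the vertices of $X$, and their parents. The leaves with a parent in $D$ have at most $(2\vartheta+1)\psi$ types.

Now take a leaf $\ell$ whose parent $p$ is not in~$D$. Then $p$ has a parent $g$, and neither $p$ nor any of its children lies in~$X$. Since $X$ meets all paths on three vertices, $\ell$ is the only child of $p$, and $g\in X$. If several such leaves share the same $g$, then $g$ is their base and their legs have two edges. So each $g\in X$ accounts for at most $\psi^2$ types. Altogether, $d\le(2\vartheta+1)\psi+\vartheta\psi^2$, and Theorem~\ref{thm:types} applies.
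\end{proof}

For the hard side, we repeat the reduction of~\cite{HS} with a minor change to the gadget.

\begin{proposition}[{\cite[Theorem~10]{HS}}]
Computing an MMS allocation, non-wasteful or not, is NP-hard on unweighted trees of depth two, diameter four, and $4$-path vertex cover number one.
\end{proposition}

\begin{proof}
In \textsc{3-Partition}, we are given integers $a_1,\dots,a_{3n}$ strictly between $q/4$ and $q/2$, with sum $nq$, and must split them into triples of sum~$q$. This is NP-hard even for unary input~\cite{GJ}. After doubling all numbers, we have $a_i\ge2$. For each $i$, join the hub to the center of a star with $a_i-1$ leaves. The resulting tree has the stated properties and $nq$ edges.

A partition into triples gives $n$ bundles of cost~$q$. Conversely, suppose that $n$ bundles cost at most $q$ each. Every edge is paid for at least once, so every edge is paid for exactly once and every bundle costs exactly~$q$. Each star then belongs to a single agent, and the bounds on the $a_i$ force three stars per agent.
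\end{proof}

\section{Concluding Remarks}

Two exchange arguments reduce fair delivery with few leaf types to explicit ILPs with few variables. Both exchanges preserve the agents' supports and the sum of their vectors, and hence the total cost. So we may set $q$ to the MMS-share, minimize the total cost in each ILP as suggested in~\cite{HS}, and keep the best result. This gives an MMS allocation of least total cost within the same time bound. It is also Pareto optimal, since a dominating allocation would be a cheaper MMS allocation.

The bound we obtain for Theorem~\ref{thm:main} is doubly exponential in~$k\psi$. We leave open whether, for weighted instances, its dependence on $k$ can be made singly exponential for each fixed~$\psi$.

\end{document}
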